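# A short proof of the corrected limit theorem for the functional kernel Hill estimator under random right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rutikanga and Diop (2021) state a central limit theorem for a kernel Hill estimator with a functional covariate, a right-censored heavy-tailed response and a deterministic threshold. We give a short proof based on one scalar residual and a single use of Lyapunov's theorem. The statement needs a correction, because it is false as printed. Under its printed hypotheses, we obtain necessary and sufficient conditions for its conclusion. We then deduce that conclusion, with the same rate and variance, under three provisos: the effective sample size diverges, the Lipschitz condition also covers the response, and the second-order tail terms of the response and the censoring variable do not cancel. Counterexamples show that none of the three can be omitted.

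**Key words:** right censoring; conditional tail index; functional covariate; hazard rate; Lyapunov's theorem.

**AMS 2010 Mathematics Subject Classification:** 62G32; 62G20; 62N02.

**Résumé.** Nous démontrons, à l'aide d'un seul résidu scalaire, une version corrigée du théorème limite de Rutikanga et Diop (2021). Sous leurs hypothèses, nous caractérisons les cas où la conclusion est vraie. Elle l'est si la taille effective de l'échantillon diverge, si la condition de Lipschitz porte aussi sur la réponse et si les termes du second ordre ne se compensent pas. Aucune de ces trois conditions ne peut être omise.

## 1. Introduction

Let $X$ take values in a space $\mathbf E$ with a semi-metric $d$, and let $Y$ and $C$ be positive random variables, conditionally independent given $X$. The data are $n$ independent copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$. Write $\overline F(\cdot|x)$, $\overline G(\cdot|x)$ and $\overline H=\overline F\,\overline G$ for the conditional survival functions of $Y$, $C$ and $Z$. We work in the model of Rutikanga and Diop (2021), cited below as RD.

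**(A1)** For $u\ge1$,
$$
\overline F(u|x)=r_1(x)\exp\Big\{-\int_1^u\lambda_1(v|x)\frac{dv}v\Big\},\qquad
\overline G(u|x)=r_2(x)\exp\Big\{-\int_1^u\lambda_2(v|x)\frac{dv}v\Big\},
$$
where $\lambda_i(v|x)=1/\gamma_i(x)-\varepsilon_i(v|x)$. The functions $r_i,\gamma_i$ are positive, and $|\varepsilon_i(\cdot|x)|$ is continuous and ultimately decreases to zero. The slowly varying factors $L_1(u|x)=u^{1/\gamma_1(x)}\overline F(u|x)$ and $L_2(u|x)=u^{1/\gamma_2(x)}\overline G(u|x)$ are of Hall type:
$$
L_i(u|x)=c_i(x)\big\{1+a_i(x)u^{-\beta_i(x)}(1+o(1))\big\},\qquad u\to\infty, \tag{1}
$$
with $c_i(x)>0$, $a_i(x)\in\mathbb R$ and $\beta_i(x)>0$.

Then $\overline H$ has the same exponential form, with
$$
r=r_1r_2,\qquad \frac1\gamma=\frac1{\gamma_1}+\frac1{\gamma_2},\qquad \varepsilon=\varepsilon_1+\varepsilon_2,\qquad \lambda=\lambda_1+\lambda_2 .
$$

The target is $\gamma_1(x)$ at a fixed point $x$. Theorem 1 of RD asserts that a kernel estimator of it is asymptotically normal. That assertion is false as printed. Its smoothness and second-order conditions concern only $\overline H$, whereas the bias of the estimator is governed by $\overline F$. It also allows the estimation window to be empty.

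We therefore determine exactly when the conclusion holds under the printed hypotheses (Proposition 1). We deduce it under three provisos (Theorem 1), and show that none of them can be omitted (Proposition 2).

### 1.1. Literature review

Beirlant *et al.* (2007) and Einmahl *et al.* (2008) adapt Hill's estimator to censoring by dividing it by the proportion of uncensored exceedances. The latter authors analyse the two factors separately. They impose their own conditions on $\mathbb P(\delta=1|Z=z)$, in addition to a second-order condition on $H$. Random covariates are treated by Goegebeur *et al.* (2014) without censoring, and by Ndao *et al.* (2016) and Stupfler (2016) with censoring. The functional framework comes from Gardes and Girard (2012).

RD also study the two factors separately. Their argument uses four lemmas, a limit theorem for the uncensored proportion, two bivariate central limit theorems, the delta method, and a second-order expansion of logarithmic moments.

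We cancel the common denominator of the two factors and study one residual. The ingredients are classical. Without censoring or covariates, the resulting ratio is the fixed-threshold estimator of Goldie and Smith (1987). The residual is, up to a constant factor, the score of a censored exponential sample, and identity (9) below is the usual compensator formula (Andersen *et al.*, 1993). Kernel-weighted ratios of events to exposure appear in Nielsen and Linton (1995).

The closest use of this residual that we know is by Necir (2026). He studies censored multivariate tails without covariates, and places his second-order assumption on the response alone. Our contribution is the elementary argument in the functional kernel setting, the exact criterion it yields, and the correction of the statement. No result of RD or of extreme value theory is used in the proofs.

### 1.2. Construction of the estimator

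Fix $x$, a kernel $K$, a bandwidth $h=h_n$ and a deterministic threshold $y=y_n$. From now on $\gamma$, $\gamma_1$, $a_i$ and $\beta_i$ without an argument denote values at $x$. Put
$$
W=K\big(d(x,X)/h\big),\qquad I=\mathbf 1_{\{Z>y\}},\qquad T=I\log(Z/y),
$$
with a subscript $i$ for the $i$th observation. The estimator of RD is the local Hill statistic $\sum W_iT_i/\sum W_iI_i$ divided by the local proportion $\sum W_i\delta_iI_i/\sum W_iI_i$. That is,
$$
\hat\gamma^{c,H}_{y_n}(x)=\frac{\sum_{i=1}^nW_iT_i}{\sum_{i=1}^nW_i\delta_iI_i}.
$$
We give it an arbitrary fixed value when the denominator vanishes. Otherwise,
$$
\hat\gamma^{c,H}_{y_n}(x)-\gamma_1=\frac{\sum_{i=1}^nW_iR_i}{\sum_{i=1}^nW_i\delta_iI_i},\qquad\text{where }R=T-\gamma_1\delta I. \tag{2}
$$
The proof consists of computing the first two moments of $WR$ and bounding the third.

Section 2 states the results, Section 3 gives the counterexamples and Section 4 concludes. The proofs of Proposition 1 and Theorem 1 are in the Appendix (Section 5).

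## 2. Assumptions and asymptotic results

Let $B(x,h)$ be the closed ball of centre $x$ and radius $h$. Set
$$
\varphi_x(h)=\mathbb P(X\in B(x,h)),\qquad \mu_x^{(j)}(h)=\mathbb E[W^j],\qquad m_j=\overline H(y|x)\,\mu_x^{(j)}(h).
$$
The normalization of RD is
$$
\sigma_n=\Big(n\overline H(y|x)\frac{(\mu_x^{(1)}(h))^2}{\mu_x^{(2)}(h)}\Big)^{-1/2}=\frac{\sqrt{nm_2}}{nm_1}.
$$
Their remaining assumptions are as follows.

**(A2)** $K$ is a density supported on $[0,1]$, and it lies between two positive constants on that interval.

**(A3)** There are constants $K_r,K_\varepsilon,K_\gamma>0$ and $u_0>1$ such that, for all $x',x''\in\mathbf E$ and $u>u_0$,
$$
\begin{aligned}
|\log r(x')-\log r(x'')|&\le K_r\,d(x',x''),\\
|\varepsilon(u|x')-\varepsilon(u|x'')|&\le K_\varepsilon\,d(x',x''),\\
|1/\gamma(x')-1/\gamma(x'')|&\le K_\gamma\,d(x',x'').
\end{aligned}
$$

**(A4)** Let $q(t)=\inf\{u:\overline H(u|x)\le1/t\}$. There are $\rho<0$ and a function $A(t)\to0$, ultimately of constant sign, with $|A|$ regularly varying of index $\rho$, such that for all $s>0$,
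$$
\lim_{t\to\infty}\frac{q(st)/q(t)-s^{\gamma}}{A(t)}=s^\gamma\,\frac{s^\rho-1}{\rho}.
$$

**(A5)** For $k=1,2$, as $n\to\infty$,
$$
\sup_{x'\in B(x,h)}\Big|\frac{\mathbb E[T^k|X=x']}{\mathbb E[T^k|X=x]}-1\Big|\to0 .
$$

Throughout, $y_n\to\infty$, $h\to0$ and $\varphi_x(h)>0$. Theorem 1 of RD asserts that (A1)–(A5) and
$$
n\overline H(y_n|x)\to\infty,\qquad \sigma_n^{-1}\Big(\big|A\big(1/\overline H(y_n|x)\big)\big|\vee h\log y_n\vee\varphi_x(h)\Big)\to0 \tag{3}
$$
imply
$$
\sigma_n^{-1}\big(\hat\gamma^{c,H}_{y_n}(x)-\gamma_1\big)\xrightarrow{D}\mathcal N\big(0,\gamma_1^3/\gamma\big). \tag{4}
$$
We have adopted two reading conventions. RD write $A$ for $|A|$ in (3), and they use $d<h$ and $d\le h$ interchangeably.

The function $t\mapsto\lambda_1(ye^t|x')$ is the hazard rate of $\log(Y/y)$ given $X=x'$. Its relative departure from $1/\gamma_1$ is
$$
\Delta(t|x')=1-\gamma_1\lambda_1(ye^t|x'),\qquad t\ge0 .
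$$
Two averages of $\Delta$ determine the limit law:
$$
b_n=\frac1{m_1}\mathbb E\Big[W\int_0^T\Delta(t|X)\,dt\Big],\qquad
w_n=\frac1{m_2}\mathbb E\Big[W^2\int_0^T(2t-\gamma_1)\Delta(t|X)\,dt\Big].
$$

**Proposition 1.** *Suppose (A1)–(A3) and (A5) hold. Then (4) holds if and only if*
$$
\sigma_n\to0,\qquad b_n/\sigma_n\to0,\qquad w_n\to0. \tag{5}
$$

This proposition assumes nothing beyond the printed hypotheses, so it covers every case in which the assertion of RD is true. The following provisos make (5) a consequence of (3).

**(A6)**

- (i) $\sigma_n\to0$.
- (ii) The last two inequalities of (A3) also hold with $\varepsilon_1,\gamma_1$ in place of $\varepsilon,\gamma$.
- (iii) If $\beta_1=\beta_2$ and $a_1\neq0$, then $a_1+a_2\ne0$.

**Theorem 1.** *Suppose (A1)–(A6) and (3) hold. Then*
$$
\sigma_n^{-1}\big(\hat\gamma^{c,H}_{y_n}(x)-\gamma_1(x)\big)\xrightarrow{D}\mathcal N\Big(0,\frac{\gamma_1^3(x)}{\gamma(x)}\Big).
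$$

Each proviso corresponds to a step that RD take without a supporting hypothesis.

- Part (i) is invoked when they check Lyapunov's condition in their Lemma 4.
- Part (ii) supplies the regularity in $x$ of the uncensored observations, which the second half of their Lemma 3 takes for granted.
- Part (iii) excludes the cancellation that would invalidate the bound $\varepsilon_1=O(\varepsilon)$ in the proof of their Proposition 1. It holds for any two Burr laws, since then $a_1,a_2<0$.

**Remark 1.** The proof uses less than Theorem 1 assumes. It shows that (4) holds under (A1)–(A3), (A5) and (A6)(i)–(ii) whenever
$$
h+|a_1|\,y_n^{-\beta_1}=o(\sigma_n).
$$
In particular, the factor $\log y_n$ and the term $\varphi_x(h)$ in (3) are unnecessary.

## 3. Counterexamples

This section shows that the provisos are needed. It is not used in the proof of Theorem 1.

**Proposition 2.** *For each part of (A6), there are a model and sequences $h,y_n$ that satisfy (A1)–(A5), (3) and the other two parts, and for which (4) fails.*

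### 3.1. Design

Take $\mathbf E=\ell^2$ with its norm distance, $x=0$ and $K=\mathbf 1_{[0,1]}$. Let $X$ be uniform on the segment from $0$ to a unit vector, so that $\varphi_x(h)=\mu_x^{(j)}(h)=h$. Let $r_1=r_2=1$ and, for $u\ge1$,
$$
\lambda_1(u|x')=\frac{u^2}{1+u^2}-\theta(u,x'),\qquad \lambda_2(u|x')=\frac{u^2}{1+u^2}+\theta(u,x'),
$$
where $0\le\theta\le1/2$. Both hazards are nonnegative, and $\overline H(u|x')=2/(1+u^2)$ for every $x'$. Hence (A3) and (A5) hold, with $\gamma=1/2$. Since $q(t)=\sqrt{2t-1}$, (A4) holds with $\rho=-1$ and $A(t)=1/(4t)$.

We take $y_n=n^{1/7}$. Then $n\overline H(y_n|x)\to\infty$ and $A(1/\overline H(y_n|x))\sim n^{-2/7}/2$.

### 3.2. Results

*Failure of (i).* Take $\theta=0$ and $h=1/n$. Then $\gamma_1=\gamma_2=1$, $\varepsilon_1=\varepsilon_2=1/(1+u^2)$ and
$$
L_1=L_2=L_0:=\sqrt2\,(1+u^{-2})^{-1/2}.
$$
So (A1), (ii) and (iii) hold. Since $\sigma_n^{-2}=\overline H(y_n|x)\to0$, condition (3) holds and (5) fails.

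In the next two cases we take $h=n^{-2/7}$. Then $\sigma_n^{-2}\sim2n^{3/7}$, so (i) and (3) hold.

*Failure of (ii).* Take $\theta=\frac12\min(1,\|x'\|)^{1/2}$. Then $1/\gamma_1(x')=1-\theta$ and $1/\gamma_2(x')=1+\theta$, while $\varepsilon_i$ and $L_i$ are as above. So (A1) and (iii) hold.

*Failure of (iii).* Take $\theta=1/(2u)$. Nothing depends on $x'$, so (ii) holds. With the upper sign for $i=1$,
$$
\gamma_i=1,\qquad \varepsilon_i=\frac1{1+u^2}\pm\frac1{2u},\qquad L_i=L_0\,e^{\pm(1-1/u)/2}.
$$
So (A1) holds, with $\beta_1=\beta_2=1$ and $a_2=-a_1=1/2$.

In both cases $\gamma_1(0)=1$, and therefore $\Delta(t|x')\ge\theta(ye^t,x')$. Also $\mathbb P(T>t|X)\ge\overline H(y|x)e^{-2t}$, because $\lambda\le2$. Thus
$$
b_n\ge\frac1h\,\mathbb E\Big[W\int_0^\infty\theta(ye^t,X)e^{-2t}dt\Big].
$$
The right side equals $h^{1/2}/6$ in the first case and $1/(6y_n)$ in the second. Both equal $n^{-1/7}/6$, whereas $\sigma_n$ is of order $n^{-3/14}$. Hence $b_n/\sigma_n\to\infty$.

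In all three cases, Proposition 1 shows that (4) fails. This proves Proposition 2. ∎

## 4. Conclusion and further work

The estimator is a single ratio, and its limit law follows from the mean and variance of one residual. Both are integrals of the hazard of the response, which explains why conditions on $Z$ alone are insufficient. As in RD, the results are pointwise in $x$ and concern deterministic thresholds and bandwidths. Data-driven choices would need a further argument.

## References

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. AND KEIDING, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

BEIRLANT, J., GUILLOU, A., DIERCKX, G. AND FILS-VILLETARD, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes*, 10, 151–174.

BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

EINMAHL, J. H. J., FILS-VILLETARD, A. AND GUILLOU, A. (2008). Statistics of extremes under random censoring. *Bernoulli*, 14, 207–227.

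GARDES, L. AND GIRARD, S. (2012). Functional kernel estimators of large conditional quantiles. *Electronic Journal of Statistics*, 6, 1715–1744.

GOEGEBEUR, Y., GUILLOU, A. AND SCHORGEN, A. (2014). Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics*, 48, 732–755.

GOLDIE, C. M. AND SMITH, R. L. (1987). Slow variation with remainder: theory and applications. *Quarterly Journal of Mathematics*, 38, 45–71.

NDAO, P., DIOP, A. AND DUPUY, J.-F. (2016). Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. *Journal of Statistical Planning and Inference*, 168, 20–37.

NECIR, A. (2026). Joint tail index estimation and extreme quantile surfaces under multivariate random right censoring. arXiv:2612.34387.

NIELSEN, J. P. AND LINTON, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Annals of Statistics*, 23, 1735–1748.

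RUTIKANGA, J. U. AND DIOP, A. (2021). Functional kernel estimation of the conditional extreme value index under random right censoring. *Afrika Statistika*, 16(2), 2647–2688.

STUPFLER, G. (2016). Estimating the conditional extreme-value index under random right-censoring. *Journal of Multivariate Analysis*, 144, 1–24.

## 5. Appendix

### 5.1. Preliminary

We use Lyapunov's theorem in the following form (Billingsley, 1995, Theorem 27.3). Suppose that, for each $n$, the variables $\xi_{n,1},\dots,\xi_{n,n}$ are independent and centred. If $\sum_i\mathbb E\xi_{n,i}^2\to v$ and $\sum_i\mathbb E|\xi_{n,i}|^3\to0$, then $\sum_i\xi_{n,i}\xrightarrow{D}\mathcal N(0,v)$. The case $v=0$ is Chebyshev's inequality.

The symbol $\asymp$ means that the ratio of the two sides stays between positive constants. By (A2), $\mu_x^{(j)}(h)\asymp\varphi_x(h)$ for each $j\ge1$. Hence
$$
m_j\asymp m_1\to0,\qquad nm_j\asymp\sigma_n^{-2}. \tag{6}
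$$
Both lemmas below assume (A1)–(A3) and (A5), and $n$ is taken large.

**Lemma 1.** *For fixed integers $j\ge1$ and $k\ge0$,*
$$
\mathbb E[W^jT^kI]\sim k!\,\gamma^k\,m_j. \tag{7}
$$

**Proof of Lemma 1.** By (A3), for $x'\in B(x,h)$ and $u\ge y$,
$$
|\lambda(u|x')-1/\gamma|\le\kappa_n:=(K_\gamma+K_\varepsilon)h+\sup_{v\ge y}|\varepsilon(v|x)|\to0 .
$$
So $\mathbb P(T>t|Z>y,X=x')$ lies between $e^{-(1/\gamma+\kappa_n)t}$ and $e^{-(1/\gamma-\kappa_n)t}$. Integration gives
$$
\mathbb E[T^kI|X=x']\sim k!\,\gamma^k\,\overline H(y|x')
$$
uniformly on $B(x,h)$. The case $k=1$ and (A5) then give $\overline H(y|x')\sim\overline H(y|x)$ uniformly on $B(x,h)$. Multiply by $W^j$ and take expectations. ∎

**Lemma 2.** *The residual satisfies*
$$
\mathbb E[WR]=m_1b_n,\qquad \mathbb E[W^2R^2]=m_2\big(\gamma\gamma_1+w_n+o(1)\big). \tag{8}
$$

**Proof of Lemma 2.** Given $X$, the response has density $\lambda_1(u|X)\overline F(u|X)/u$ on $(1,\infty)$, and the value $u$ is uncensored with probability $\overline G(u|X)$. Substitute $u=ye^t$ and note that $\overline H(ye^t|X)=\mathbb P(T>t|X)$. For measurable $g\ge0$, this gives
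$$
\begin{aligned}
\mathbb E[g(T)\delta I|X]&=\int_0^\infty g(t)\lambda_1(ye^t|X)\,\mathbb P(T>t|X)\,dt\\
&=\mathbb E\Big[\int_0^Tg(t)\lambda_1(ye^t|X)\,dt\,\Big|X\Big].
\end{aligned} \tag{9}
$$
Now write
$$
R=\int_0^Tdt-\gamma_1\delta I,\qquad R^2=\int_0^T2t\,dt-\gamma_1(2T-\gamma_1)\delta I .
$$
Apply (9) with $g(t)=1$ and $g(t)=t$. All terms are finite on $B(x,h)$ by the proof of Lemma 1. Since $\gamma_1\lambda_1(ye^t|X)=1-\Delta(t|X)$, we obtain
$$
\begin{aligned}
\mathbb E[R|X]&=\mathbb E\Big[\int_0^T\Delta(t|X)\,dt\,\Big|X\Big],\\
\mathbb E[R^2|X]&=\mathbb E\Big[\gamma_1T+\int_0^T(2t-\gamma_1)\Delta(t|X)\,dt\,\Big|X\Big].
\end{aligned}
$$
Multiply by $W$ and $W^2$ respectively, take expectations, and use $\mathbb E[W^2T]\sim\gamma m_2$. ∎

### 5.2. Proof of main results

**Proof of Proposition 1.** Put
$$
U_n=\frac{\sum_iW_iR_i}{\sqrt{nm_2}},\qquad V_n=\frac{\sum_iW_iT_i}{nm_1},\qquad Q_n=\sigma_n^{-1}\big(\hat\gamma^{c,H}_{y_n}(x)-\gamma_1\big).
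$$
Then $V_n-\sigma_nU_n=\gamma_1\sum_iW_i\delta_iI_i/(nm_1)$. Whenever this is positive, (2) reads
$$
Q_n=\frac{\gamma_1U_n}{V_n-\sigma_nU_n}. \tag{10}
$$

Since $|R|\le(T+\gamma_1)I$, relations (6) and (7) give $\mathbb E|WR|^k=O(m_2)$ for $k=1,2,3$. In particular, $\operatorname{Var}U_n$ is bounded and $(\mathbb E[WR])^2=o(m_2)$. Together with (7) and (8), this yields
$$
\mathbb EU_n=\frac{b_n}{\sigma_n},\qquad \operatorname{Var}U_n=\gamma\gamma_1+w_n+o(1),\qquad \mathbb EV_n\to\gamma,\qquad \operatorname{Var}V_n=O(\sigma_n^2). \tag{11}
$$
The third absolute moments of the centred summands of $U_n$ add up to at most
$$
8n(nm_2)^{-3/2}\,\mathbb E|WR|^3=O(\sigma_n). \tag{12}
$$

*Sufficiency.* Assume (5). By (11) and (12), Lyapunov's theorem gives $U_n\xrightarrow{D}\mathcal N(0,\gamma\gamma_1)$, and Chebyshev's inequality gives $V_n\to\gamma$ in probability. Thus $V_n-\sigma_nU_n\to\gamma>0$ in probability. By (10) and Slutsky's lemma, $Q_n$ converges to a centred normal law with variance $(\gamma_1/\gamma)^2\gamma\gamma_1=\gamma_1^3/\gamma$.

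*Necessity* (not needed for Theorem 1). Assume (4). The limit law has no atom, so $\mathbb P(\sum_iW_i\delta_iI_i=0)\to0$. This probability is at least $(1-\pi_n)^n$, where $\pi_n=\mathbb P(WI>0)=O(m_1)$ by (A2) and (7). As $\pi_n\to0$, we must have $n\pi_n\to\infty$. Hence $\sigma_n\to0$ by (6), and $V_n\to\gamma$ in probability. Solving (10) for $U_n$ gives, with probability tending to one,
$$
U_n=\frac{V_nQ_n}{\gamma_1+\sigma_nQ_n},
$$
and so $U_n\xrightarrow{D}\mathcal N(0,\gamma\gamma_1)$.

Both $U_n$ and $U_n-\mathbb EU_n$ are tight, so $\mathbb EU_n$ is bounded. Along any subsequence on which $(\mathbb EU_n,\operatorname{Var}U_n)\to(b,v)$, Lyapunov's theorem gives $U_n\xrightarrow{D}\mathcal N(b,v)$. Therefore $(b,v)=(0,\gamma\gamma_1)$, and (11) gives (5). ∎

**Proof of Theorem 1.** We check (5). Its first condition is (A6)(i).

By (A6)(ii), uniformly in $t\ge0$ and $x'\in B(x,h)$,
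$$
\Delta(t|x')=\gamma_1\varepsilon_1(ye^t|x)+O(h).
$$
This tends to zero uniformly, so $w_n\to0$ by (7). Integrating and using (1), we get, uniformly on $\{W>0\}$,
$$
\int_0^T\Delta(t|X)\,dt=\gamma_1\log\frac{L_1(ye^T|x)}{L_1(y|x)}+O(h)\,T=O\big(|a_1|y^{-\beta_1}\big)I+O(h)\,T .
$$
By (7) again,
$$
b_n=O\big(h+|a_1|y^{-\beta_1}\big).
$$
This already proves Remark 1.

Condition (3) gives $h=o(\sigma_n)$. It remains to show that $y^{-\beta_1}=o(\sigma_n)$ when $a_1\ne0$. Let $L=L_1(\cdot|x)L_2(\cdot|x)$, so that $\overline H(u|x)=u^{-1/\gamma}L(u)$. By (1) and (A6)(iii),
$$
\log L(u)=\text{const}+a\,u^{-\beta}(1+o(1))\qquad\text{for some }a\ne0,\ 0<\beta\le\beta_1 .
$$
Put $t=1/\overline H(y|x)$ and $z=q(2t)$. The function $\overline H(\cdot|x)$ is continuous and ultimately strictly decreasing, so $q(t)=y$ and $\overline H(z|x)=\overline H(y|x)/2$. By (A4), $z/y=2^\gamma+O(|A(t)|)$. Therefore
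$$
a\,(2^{-\gamma\beta}-1)\,y^{-\beta}\sim\log\frac{L(z)}{L(y)}=\frac1\gamma\log\frac zy-\log2=O(|A(t)|).
$$
Hence $y^{-\beta_1}\le y^{-\beta}=O(|A(t)|)=o(\sigma_n)$ by (3). All three conditions in (5) hold, and Proposition 1 gives the theorem. ∎
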